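# OUTPUT-SENSITIVE CONSTRUCTION OF THE EFFICIENT SET OF RECTILINEAR MULTICRITERIA LOCATION PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multicriteria location problem with rectilinear norm and $m$ demand points in $\mathbf R^n$, for fixed $n\ge3$. Its efficient set is an orthogonal polyhedron. We construct all vertices and faces of this polyhedron deterministically in $O((m+K)\log^{n-2}K)$ time, where $K$ is the number of vertices. General position is not assumed. In $\mathbf R^3$ the time is $O(m\log K)$, which is optimal for deterministic comparison-based algorithms.

*2020 Mathematics Subject Classification.* 90B85, 90C29, 68U05.
*Key words and phrases.* Location problem, efficient set, rectilinear norm, output-sensitive algorithm.

## 1. Introduction

Let $d_i=(d_i^1,\dots,d_i^n)$, $i\in M=\{1,\dots,m\}$, be demand points in $\mathbf R^n$, not all equal. Repeated points and repeated coordinates are allowed. Write $D=\{d_1,\dots,d_m\}$ and $J=\{1,\dots,n\}$. Placing one facility close to all demand points leads to the multicriteria problem

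$$\text{(P)}\qquad \min_{x\in\mathbf R^n} f(x)=(\|x-d_1\|_1,\dots,\|x-d_m\|_1).$$

A point $x$ is *efficient* if no $y$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. The efficient points form a set $E=E(D)$, which contains $D$. To a weight vector $\lambda>0$ we associate the minisum problem

$$(\mathrm P_\lambda)\qquad \min_{x\in\mathbf R^n}\ \sum_{i\in M}\lambda^i\|x-d_i\|_1,$$

with optimal set $S(\lambda)$.

In the plane, Chalmet, Francis and Kolen [6] construct $E$ in $O(m\log m)$ time; see also [2]. In $\mathbf R^3$, Kon [15] gave an $O(m^4)$ algorithm. It traces the *frame* of $E$, made of all efficient segments of the grid spanned by $D$. He treated $\mathbf R^n$ in [16]. A method that visits every efficient grid point can need $\Omega(m^n)$ steps even when $E$ is a cube. The best earlier bound known to us in $\mathbf R^3$ is the $O(m\log m)$ bound of Chepoi and Nouioua [8], who call $E$ the Pareto envelope. It is optimal as a function of $m$ alone. We know of no output-sensitive algorithm for $E$ in any dimension $n\ge3$.

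Call a point of $E$ a *vertex* if there is no coordinate direction along which $E$ is locally invariant at that point, and let $K$ be the number of vertices. For every fixed $n\ge3$ we find the vertices of $E$, its faces of all dimensions and their incidences in

$$O\big((m+K)\log^{n-2}K\big)$$

time. For $n=3$ this is $O(m\log K)$, and we prove a matching lower bound for deterministic comparison-based algorithms. A second implementation, on a random access machine with polynomially many uninitialized memory cells, takes $O(m^{1+\delta}+K)$ time for any fixed $\delta>0$. The largest possible $K$ has order $m^{\lfloor n/2\rfloor}$, so this implementation is worst-case optimal for every $n\ge4$. All implied constants may depend on $n$ and $\delta$.

The main difficulty is that the vertices and edges of $E$, unlike Kon's frame, need not form a connected graph, because faces can have holes. We show that every hole contains a whole slice of $E$. As a result, a bounded number of axis-parallel lines meets all holes of a face.

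Several tools come from earlier work. The local test for efficiency adapts the summary diagram of [15]; see [9] for local tests with general norms. Orthogonal polyhedra are described by vertices and their neighbourhoods in [5]. The closest output-sensitive algorithms we know concern maximal vectors [14] and maximal empty orthants [12], where all orthants have one orientation. We also use range searching [3, 10], the grouping of queries from [7, 13], and a bound on unions of cubes [4].

Section 2 derives the connectedness of slices of $E$ from $(\mathrm P_\lambda)$. Section 3 studies the faces of $E$. Section 4 presents the algorithm, its running time and the lower bound, and Section 5 concludes.

## 2. Optimal solutions of $(\mathrm P_\lambda)$

This section, and Lemmas 2 and 3 below, are valid in every dimension $n\ge1$.

The set $\{z\in\mathbf R^m: z\ge f(x)\text{ for some }x\}$ is a convex polyhedron. The Pareto minimal points of a convex polyhedron are exactly the minimizers of linear functions with positive coefficients [11]. This gives the following known fact, which is Theorem 1 of [15] when $n=3$.

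**Theorem 1.** $E=\bigcup_{\lambda>0}S(\lambda)$.

The minisum objective is separable. Hence $S(\lambda)=\prod_j S_j(\lambda)$, where $S_j(\lambda)$ is the interval of weighted medians of $d_1^j,\dots,d_m^j$. The signs of the one-sided derivatives show that $S_j(\lambda)$ meets a nonempty closed interval with endpoints $\alpha\le\beta$, possibly infinite, if and only if

$$\sum_{i:\,d_i^j<\alpha}\lambda^i\le\frac12\sum_{i}\lambda^i
\quad\text{and}\quad
\sum_{i:\,d_i^j>\beta}\lambda^i\le\frac12\sum_{i}\lambda^i. \tag{1}$$

The distinct numbers among $d_1^j,\dots,d_m^j$ are the *levels* of coordinate $j$. They divide $\mathbf R$ into *pieces*, namely the levels themselves and the remaining open intervals. Number the pieces consecutively from left to right, giving even numbers to the levels. A *cell* is a product of $n$ pieces, and we identify it with its vector of numbers. Thus, if $e_j$ is the $j$th unit vector, $a\pm e_j$ are the neighbours of the cell $a$ in direction $j$.

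**Lemma 1.**

(i) *$E$ is compact and is a union of cells.*

(ii) *If $\pi$ is the projection onto a nonempty set of coordinates, then $\pi E(D)=E(\pi D)$.*

(iii) *If $Q$ is a product of closed intervals, possibly degenerate or unbounded, then $E\cap Q$ is empty or connected.*

**Proof.** Each $S(\lambda)$ is a nonempty compact box whose sides end at levels, and there are finitely many such boxes. With Theorem 1 this gives (i). Theorem 1 and separability give (ii).

For (iii), the set $\Lambda=\{\lambda>0:S(\lambda)\cap Q\ne\emptyset\}$ is convex by (1). Suppose that $E\cap Q$ is the disjoint union of nonempty compact sets $X_1,X_2$. Put $\Lambda_k=\{\lambda\in\Lambda:S(\lambda)\cap X_k\ne\emptyset\}$. These two sets are nonempty and cover $\Lambda$. They are disjoint because $S(\lambda)\cap Q$ is convex. They are closed in $\Lambda$ because $X_k$ is compact and a limit of minimizers is a minimizer for the limiting weights. This contradicts the connectedness of $\Lambda$. □

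In particular, $E$ is connected, and it contains every axis-parallel segment whose endpoints it contains. For $n=3$ the latter statement is Corollary 1 of [15].

## 3. Structure of the efficient set

We first describe $E$ near a point. We then show how its vertices are linked and how they determine its faces, and finally we count them.

Let $\mathcal R=\{<,\le,\ge,>\}$. The *extended summary diagram* of $x$ is

$$SD(x)=\{\rho\in\mathcal R^n:\ \text{some } i\in M \text{ satisfies } d_i^j\,\rho_j\,x^j\text{ for all }j\in J\}.$$

The *type* of $x$ is the function $t_x:\{-1,0,1\}^n\to\{0,1\}$ with $t_x(s)=1$ if and only if $x+\varepsilon s\in E$. Throughout, $\varepsilon>0$ is sufficiently small. The type is well defined by Lemma 1(i).

**Lemma 2.** *$SD(x)$ determines $t_x$, by a finite rule that depends only on $n$.*

**Proof.** The distances are convex and piecewise linear. So $x\notin E$ if and only if, in some direction $u$, all their directional derivatives at $x$ are nonpositive and one is negative. Write $u^j=\sigma_j\mu_j$ with $\sigma_j=\pm1$ and $\mu_j\ge0$. The derivative of the $i$th distance is

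$$\sum_{j\notin B_i}\mu_j-\sum_{j\in B_i}\mu_j,\qquad B_i=\{j:\sigma_j(d_i^j-x^j)>0\}.$$

For each $\sigma$, the family of sets that occur as some $B_i$ can be read from $SD(x)$. Hence $SD(x)$ decides whether $x\in E$, through finitely many linear systems of bounded size.

Also, $SD(x)$ determines $SD(x+\varepsilon s)$. Indeed, $d_i^j<x^j+\varepsilon$ and $d_i^j\le x^j+\varepsilon$ are both equivalent to $d_i^j\le x^j$, and the other cases are alike. □

It follows that the type is constant on each cell.

Fix $x$ and $j$. An *extreme query* asks for the largest or the smallest element, if there is one, of

$$\{d_i^j:\ d_i^k\,\rho_k\,x^k\text{ for all }k\ne j\},\qquad \rho\in\mathcal R^{J\setminus\{j\}}. \tag{2}$$

A point of the line $x+\mathbf Re_j$ is a *break point* if its $j$th coordinate is the answer to one of these $2\cdot4^{n-1}$ queries.

**Lemma 3.** *The answers to these queries determine the type of every point of the line. The type is constant on each open interval of the line that contains no break point.*

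**Proof.** Whether the set (2) has an element in a given relation to a number $\tau$ is decided by comparing $\tau$ with its largest and smallest elements. Both assertions therefore hold for $SD$, and Lemma 2 applies. □

A coordinate $j$ is *essential* at $x$ if the function $t_x$ depends on its $j$th argument. Let $A(x)$ be the set of essential coordinates. If $j\in A(x)$, then $x^j$ is a level. The *vertices* are the points with $A(x)=J$. Each vertex lies in $E$ and is a cell.

If $y$ is close to $x$ and $s=\operatorname{sign}(y-x)$, then

$$t_y(r)=t_x(s\circ r),\qquad (s\circ r)^j=\begin{cases}s^j&\text{if }s^j\ne0,\\ r^j&\text{if }s^j=0.\end{cases} \tag{3}$$

Hence $A(y)\subset A(x)$, and $t_y$ is determined by $t_x$ and the entries $s^j$ with $j\in A(x)$. If these entries vanish, then $t_y=t_x$.

A *face* is a connected component of the set of points of $E$ having a given type. Faces are bounded unions of cells, and they partition $E$. Let $F$ be a face with essential set $A$. The coordinates in $A$ take finitely many values on $F$, so they are constant on $F$. Thus $F$ lies in a flat

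$$L=\{y:y^j=c^j\text{ for } j\in A\},$$

where the $c^j$ are levels. We put $\dim F=\dim L$. For any flat of this form, and any $s\in\{-1,0,1\}^n$ supported on $A$, define the *slice*

$$E(L,s)=\{y\in L:y+\varepsilon s\in E\}.$$

By Lemma 1, a nonempty slice is compact and connected, and contains every axis-parallel segment whose endpoints it contains. Boundaries of subsets of $L$ are always taken relative to $L$.

**Lemma 4.** *Let $F$ be a face with essential set $A$ and flat $L$, and put $Z=\bigcup_s\partial E(L,s)$.*

(i) *$F$ is a component of $L\setminus Z$. In particular, it is open in $L$.*

(ii) *$A(z)\supsetneq A$ for every $z\in\partial F$.*

(iii) *A face that meets $\overline F$ is contained in $\overline F$.*

(iv) *Any two cells of $F$ are joined by a chain of neighbouring cells of $F$.*

**Proof.** Let $y\in L$, let $s$ be supported on $A$, and let $r$ be supported on $J\setminus A$. Then $t_y(s+r)=1$ if and only if $y+\varepsilon r\in E(L,s)$. Therefore $y\notin Z$ if and only if $A(y)\subset A$, and the type is constant on each component of $L\setminus Z$. This proves (i). A point $z\in\partial F$ lies in $Z$ by (i), and $A(z)\supset A$ by (3). This proves (ii).

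For (iii), let $G$ be a face, let $z\in G\cap\overline F$, and let $U$ be a small open cube centred at $z$. Choose $y_0\in F\cap U$. By (3), $F$ contains the convex set of all $y\in U$ with $\operatorname{sign}(y^j-z^j)=\operatorname{sign}(y_0^j-z^j)$ for all $j\in A(z)$. The closure of this set contains $G\cap U$. Thus $G\cap\overline F$ is open as well as closed in $G$, and equals $G$.

For (iv), connectedness gives a chain of cells of $F$ in which, of any two consecutive cells, one lies in the closure of the other. Such a pair has the form $a,\ a+s$, where $s\in\{-1,0,1\}^n$ is supported on the even entries of $a$. Since $F\subset L$, the vector $s$ vanishes on $A$. By (3), adding its entries one at a time preserves the type. □

A cell $a\subset E$ *descends* to $a'$ if $a'$ is reached from $a$ by zero or more steps of the form $b\mapsto b-e_j$, none of which changes the type. A descent stays in one face. We need two observations.

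**(D1)** If $a$ descends to $a'$ and $s\in\{-1,0,1\}^n$ is supported on $A(a)$, then $a+s$ descends to $a'+s$, provided $a+s\subset E$.

Indeed, each cell $b$ of the descent has even entries on $A(a)$. By (3), the type of $b+s$ is $t_a(s\circ\cdot)$, which does not depend on $b$.

**(D2)** Suppose that $b\subset E$, that $j\notin A(b)$, and that $z=b-e_j$ has a different type from $b$. Then $z\subset\overline b\subset E$ and $A(z)\supset A(b)\cup\{j\}$.

Indeed, if $b^j$ were even, (3) would give $t_z=t_b$. So $b^j$ is odd and $z\subset\overline b$. Now (3) gives $t_b=t_z(e_j\circ\cdot)$, and the assertion follows.

For $P\subset J$ write $e_P=\sum_{j\in P}e_j$.

**Lemma 5.** *Every cell $a\subset E$ descends to a cell $\hat a=w(a)+e_P$, where $w(a)$ is a vertex and $P\cap A(a)=\emptyset$. The vertex $w(a)$ lies in the closure of the face of $a$. It can be found, together with $P$, by examining at most $n$ axis-parallel lines.*

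**Proof.** If $a$ is a vertex, put $w(a)=a$ and $P=\emptyset$. Otherwise let $j$ be the first coordinate outside $A(a)$. Let $z$ be the first of the cells $a-e_j,a-2e_j,\dots$ whose type differs from that of $a$. It exists because $E$ is bounded. By (D2) and Lemma 3, it occurs at a break point, lies in $E$, and satisfies $A(z)\supset A(a)\cup\{j\}$.

By induction on $n-|A(a)|$, the cell $z$ descends to $\hat z$. By (D1), $z+e_j$ descends to $\hat z+e_j$, and hence so does $a$. Put $w(a)=w(z)$ and $\hat a=\hat z+e_j$. The vertex $w(a)$ lies in the closure of the cell $\hat a$. □

The next lemma controls the holes of a face.

**Lemma 6.** *Let $F$ be a face of positive dimension with flat $L$, and let $H$ be a component of $L\setminus F$.*

(i) *$\partial H=H\cap\overline F$. This set is nonempty and connected, and is a union of closures of faces of dimension less than $\dim F$.*

(ii) *If $H$ is bounded, it contains a nonempty slice $E(L,s)$.*

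**Proof.** The set $L\setminus F$ has finitely many components, each a closed union of cells. So $H$ has an open neighbourhood $N$ in $L$ with

$$N\setminus H\subset F. \tag{4}$$

This gives $\partial H=H\cap\overline F$, which is nonempty because $L$ is connected.

Every other component also meets $\overline F$, so $L\setminus H$ is connected. The connected closed polyhedra $H$ and $\overline{L\setminus H}$ cover $L$, and the first homology group of $L$ vanishes. By the Mayer–Vietoris sequence, their intersection $\partial H$ is connected.

Let $G$ be the face of a point of $\partial H$. By Lemma 4, $G$ has smaller dimension than $F$ and lies in $\overline F\setminus F$. Being connected, it lies in $H$. Thus $\overline G\subset\partial H$, which proves (i).

For (ii), take $z\in\partial H$. By Lemma 4(i), $z\in\partial X$ for some slice $X=E(L,s)$, and either $F\cap X=\emptyset$ or $F\subset X$.

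Suppose that $F\subset X$. Since $H$ is compact, every point of $H$ lies on an axis-parallel segment in $L$ with both endpoints in $N\setminus H$. These endpoints belong to $X$ by (4). Hence $H\subset X$, and so $N\subset X$. This contradicts $z\in\partial X$.

Therefore $X$ is a connected subset of $L\setminus F$ that contains $z$, and $X\subset H$. □

We now assign a bounded number of *successors* to each vertex $v$. For every proper subset $A$ of $J$, do the following.

1. Put $L=\{y:y^k=v^k\text{ for }k\in A\}$ and choose a coordinate $j\notin A$.
2. In each nonempty slice $E(L,s)$ choose an arbitrary point, called an *anchor*.
3. Take the lines in direction $e_j$ through $v$ and through the anchors. These are *test lines* of $v$.

The successors of $v$ are the vertices $w(z)$, where $z$ runs over the cells of the efficient break points of all test lines of $v$.

**Theorem 2.** *A nonempty set $V$ of vertices that contains the successors of each of its members contains every vertex of $E$.*

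**Proof.** Call a subset of $E$ *uniform* if either all or none of the vertices in it belong to $V$. If the closures of two faces meet at a point, then both contain the closure of the face of that point, by Lemma 4(iii). So they share a vertex, by Lemma 5. Consequently,

$$\text{a connected union of uniform closures of faces is uniform.} \tag{5}$$

Since $E$ is connected, it suffices to prove that $\overline F$ is uniform for every face $F$. We use induction on $\dim F$, the case of dimension zero being trivial.

Let $\dim F\ge1$, let $L$ be the flat of $F$, and suppose that $v\in V\cap\overline F$. Every vertex in $\overline F$ lies in $\partial H$ for some component $H$ of $L\setminus F$. Each $\partial H$ is uniform by Lemma 6(i), the induction hypothesis and (5). It remains to find one member of $V$ in each $\partial H$.

If $v\in H$, then $v\in\partial H$. Otherwise we claim that some test line $\ell\subset L$ of $v$ meets both $H$ and $L\setminus H$.

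- If $H$ is bounded, it contains an anchor by Lemma 6(ii). Take the test line through that anchor.
- If $H$ is unbounded, take the test line through $v$. When $\dim L=1$, this line is $L$. When $\dim L\ge2$, the set $H$ contains the complement of a large cube in $L$, because $F$ is bounded.

Let $z$ be a boundary point of $\ell\cap H$ in $\ell$. By (4), $z$ is a limit of points of $\ell\cap F$, so $z\in\partial H$. Its type differs from that of $F$ by Lemma 4(ii). Thus $z$ is an efficient break point of $\ell$. The corresponding successor belongs to $V$, and it lies in $\partial H$ by Lemmas 5 and 6(i). □

The vertices determine $E$ in a simple way.

**Lemma 7.** *A point $x$ is efficient if and only if each of the $2^n$ closed orthants with apex $x$ contains a vertex.*

**Proof.** Let $x\in E$ and $\sigma\in\{\pm1\}^n$. Let $v$ maximize $\sum_j\sigma_jy^j$ over the points $y\in E$ with $\sigma_j(y^j-x^j)\ge0$ for all $j$. Then $v+\varepsilon\sigma_je_j\notin E$ for every $j$, so $v$ is a vertex.

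Conversely, suppose that $E$ meets all the orthants. By Lemma 1(iii), if $E$ meets both $(-\infty,x^1]\times Q$ and $[x^1,\infty)\times Q$, where $Q$ is a product of closed intervals, then it meets $\{x^1\}\times Q$. Applying this to each coordinate in turn gives $x\in E$. □

To recover the faces, call a cell of $E$ a *corner* if it has the form $v+s$ with $v$ a vertex and $s\in\{-1,0,1\}^n$. There are at most $3^nK$ corners, and every face contains one by Lemma 5. The *corner graph* has the corners as nodes. It joins a corner $a$ to $\hat b$ whenever $b=a-e_j$ has the same type as $a$.

**Theorem 3.** *Two corners lie in the same face if and only if they lie in the same component of the corner graph.*

**Proof.** Adjacent corners lie in the same face. For the converse we argue as in Newman's confluence lemma [17].

For a cell $a\subset E$, let $C(a)$ be the nonempty set of corners to which $a$ descends. Call $a-e_j$ a *child* of $a$ if it has the same type as $a$. We show by induction on $\sum_j a^j$ that $C(a)$ lies in one component.

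If $a$ is a corner, then for each child $b$ it is joined to $\hat b\in C(b)$, and the claim follows.

If $a$ is not a corner, it suffices to show that $C(b)$ and $C(b')$ lie in the same component for any two children $b=a-e_i$ and $b'=a-e_j$. Note that $i,j\notin A(a)$. Put $z=a-e_i-e_j$. If $z$ has the type of $a$, then $C(z)\subset C(b)\cap C(b')$ and we are done.

Otherwise $z\subset E$ and $i,j\in A(z)$, by (D2). Hence $\hat z=w(z)+e_P$ with $i,j\notin P$. By (D1), the cells $b$, $b'$ and $a$ descend to

$$\hat z+e_j,\qquad \hat z+e_i,\qquad a'=\hat z+e_i+e_j,$$

respectively. All three are corners, so $a'\ne a$ and the induction hypothesis applies to $a'$. The first two are children of $a'$. Thus $C(a')$ meets both $C(b)$ and $C(b')$, which completes the induction.

The component containing $C(a)$ does not change when $a$ is replaced by a child. By Lemma 4(iv), it is the same for all cells of a face. □

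The incidences are now local. For faces $F$ and $G$, Lemmas 4(iii) and 5 give

$$G\subset\overline F\iff v+s\subset G\ \text{ and }\ v+s'\subset F\ \text{ for some } v,s,s', \tag{6}$$

where $v$ is a vertex, $s'\in\{-1,0,1\}^n$, and $s$ arises from $s'$ by replacing some entries by zero. In particular, $E$ has $O(K)$ faces and incidences.

Our two lower bounds use the chain of cubes $C_q=\bigcup_{a=0}^{h-1}[a,a+1]^q$, where $q\ge2$ and $h\ge1$.

**Lemma 8.** *If $D\subset C_q$ contains $(a,\dots,a)$ for $a=0,\dots,h$, then $E(D)\subset C_q$.*

**Proof.** Theorem 1 gives $E(D)\subset[0,h]^q$. If $x\in[0,h]^q\setminus C_q$, then $x^j<a<x^k$ for some integer $a$ and some $j,k$. Every demand point has all its coordinates at most $a$, or all at least $a$. So a small move in direction $e_j-e_k$ increases no distance, and it decreases the distance to $(a,\dots,a)$. □

**Theorem 4.** *For fixed $n\ge3$, the maximum of $K$ over all instances with $m$ demand points is $\Theta(m^{\lfloor n/2\rfloor})$.*

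**Proof.** For the upper bound we use the theorem of Boissonnat, Sharir, Tagansky and Yvinec [4]: a union of $N$ axis-parallel cubes of equal size in general position in $\mathbf R^n$ has $O(N^{\lfloor n/2\rfloor})$ vertices.

A vertex $v$ of $E$ is a break point of all $n$ axis-parallel lines through it. So for each $j$ there are $\sigma_j=\pm1$ and $\rho^{(j)}\in\mathcal R^{J\setminus\{j\}}$ with

$$\sigma_jv^j=\max\{\sigma_jd_i^j:\ d_i^k\,\rho^{(j)}_k\,v^k\text{ for all }k\ne j\}. \tag{7}$$

Fix one of the boundedly many choices of these signs and relations. Replace levels by their ranks, which preserves (7). For each $i$ and $j$, form an open orthant as follows. Its $j$th side is $\{\tau:\sigma_j\tau<\sigma_jd_i^j\}$. For $k\ne j$, its $k$th side is the half-line with endpoint $d_i^k\pm\frac12$ whose integer points $\tau$ are those satisfying $d_i^k\,\rho_k^{(j)}\,\tau$.

If $v$ satisfies (7), then in the cube $\|y-v\|_\infty<\frac12$ the union of these $nm$ orthants is

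$$\{y:\sigma_jy^j<\sigma_jv^j\text{ for some }j\}.$$

Truncate each orthant to a cube of side $10m$ with the same apex. Translate these cubes generically by less than $\frac18$ in each coordinate. In the cube $\|y-v\|_\infty<\frac14$, the complement of their union still coincides with an orthant whose apex is within $\frac18$ of $v$. So distinct solutions $v$ give distinct vertices of the union, and the upper bound follows.

For the lower bound, split the first $2p$ coordinates into $p=\lfloor n/2\rfloor$ pairs. If $n$ is odd, keep the last coordinate equal to zero. For $k=1,\dots,p$, $a=0,\dots,h$ and $c\in\{0,h\}$, take the demand point with $(a,a)$ in pair $k$ and $(c,c)$ in all other pairs. There are $2p(h+1)$ points. By Lemmas 1(ii) and 8, the projection of $E$ on each pair lies in $C_2$.

Given $a_1,\dots,a_p\in\{0,\dots,h-1\}$, choose positive weights $\lambda_{k,a}$, independent of $c$, with $\sum_{a\le a_k}\lambda_{k,a}=\sum_{a>a_k}\lambda_{k,a}$. In pair $k$, the points made for the other pairs put equal weight on $0$ and on $h$. Hence $\prod_k[a_k,a_k+1]^2\subset E$.

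Consider the point with $(a_k+1,a_k)$ in pair $k$ for every $k$. In each coordinate, an arbitrarily small move of suitable sign takes it out of $E$, so it is a vertex. Thus $K\ge h^p$. Other values of $m$ are reached by repeating points. □

## 4. Algorithm to construct the efficient set

A cell is stored through the endpoints of its pieces, so the demand points need not be sorted. The algorithm reads $D$ through two kinds of queries:

- extreme queries (2), in which some constraints may be omitted;
- *neighbour queries*, which ask for the next level above or below a given one.

By Lemmas 3 and 5, $O(1)$ queries give the break points and types along a line, and $O(1)$ queries give $w(a)$ and $\hat a$. It remains to find anchors.

**Lemma 9.** *With $O(1)$ queries one can find a point of a slice $E(L,s)$ or decide that the slice is empty.*

**Proof.** Let $L$ be given by $y^j=c^j$, $j\in A$, with $A\ne J$. We seek a point of $E$ with the prescribed coordinates $c^j+\varepsilon s^j$, $j\in A$.

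Choose $k\notin A$ and let $\pi$ be the projection onto $A\cup\{k\}$. By Lemma 1(ii), the possible $k$th coordinates of such a point are given by the intersection of $E(\pi D)$ with an axis-parallel line. If this compact set is nonempty, its lowest point is a break point for $\pi D$. Lemma 3 finds it, using queries in which the other coordinates are unconstrained.

Prescribe this value as well and go on to the next free coordinate. At the end, reset the coordinates in $A$ to $c^j$. □

**The Face Generating Algorithm**

**Step 0.** Put $V=\{w(d_1)\}$, with this vertex unmarked.

**Step 1.** If every member of $V$ is marked, go to Step 4. Otherwise choose an unmarked $v\in V$, mark it, and record its type.

**Step 2.** Find the anchors and test lines of $v$ by Lemma 9.

**Step 3.** For each efficient break point $z$ of a test line, compute $w(z)$. If it is not in $V$, insert it unmarked. Return to Step 1.

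**Step 4.** Build the corner graph and find its components. Output $V$, one face for each component (with its flat, type and corners), and the incidences (6).

**Theorem 5.** *Let $n\ge3$ be fixed. The Face Generating Algorithm finds all vertices, faces and incidences of $E(D)$. It has deterministic implementations with the following running times.*

(a) *$O((m+K)\log^{n-2}K)$, using only comparisons on the coordinates.*

(b) *$O(m^{1+\delta}+K)$ for any fixed $\delta>0$, on a random access machine with unit-cost comparisons of coordinates, $O(\log m)$-bit words and polynomially many uninitialized memory cells.*

**Proof.** Correctness follows from Theorems 2 and 3. Each vertex and each corner needs $O(1)$ queries. So the algorithm makes $q=O(K)$ queries, performs $O(K)$ operations on dictionaries of size $O(K)$, and does $O(K)$ other work.

(a) Balanced search trees handle the dictionaries in $O(K\log K)$ time.

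A set of $g\ge2$ points can be preprocessed in $O(g\log^{n-2}g)$ time so that each query takes $O(\log^{n-2}g)$ time. The structure is standard (cf. [10]). One builds a range tree on $n-2$ of the constrained coordinates. Its last-level lists are sorted by the remaining constrained coordinate, carry prefix and suffix extrema of coordinate $j$, and are linked by fractional cascading. Neighbour queries are binary searches.

Following [7, 13], we answer the queries in phases $r=0,1,\dots$, with $g_r=2^{2^r}$. If $g_r<m$, phase $r$ splits the demand points into $\lceil m/g_r\rceil$ groups of size at most $g_r$ and preprocesses each group. It then answers the next $g_r$ queries by asking every group. Such a phase costs $O(m\log^{n-2}g_r)$. The first phase with $g_r\ge m$, if it is reached, builds one structure and answers all remaining queries.

Phase $r\ge1$ begins only if $g_{r-1}\le q$, and then $\log g_r\le2\log q$. The bounds for the phases grow geometrically, so their sum is $O((m+q)\log^{n-2}q)$. This proves (a).

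(b) Sort the coordinates and replace them by ranks. Neighbour queries then take constant time. For extreme queries we use a table in the manner of [3]. After reversing an order or shifting a threshold, each constraint reads $y<\tau$, with integers $0\le y,\tau\le m+1$.

Fix an integer $p\ge(n-1)/\delta$, and write these integers with $p$ digits in base $b=\lceil(m+2)^{1/p}\rceil$. Say that $y$ *matches* a string of $k\le p$ digits if it agrees with the string in the first $k-1$ digits and has a smaller $k$th digit. Then $y<\tau$ if and only if $y$ matches one of the $p$ prefixes of $\tau$. Each $y$ matches at most $pb$ strings.

For each kind of query and each $(n-1)$-tuple of strings, store the best demand point that matches the tuple, if any. Filling these entries takes $O(m(pb)^{n-1})=O(m^{1+\delta})$ time. A query inspects $p^{n-1}=O(1)$ entries.

The tables and dictionaries have keys of $O(\log m)$ bits. They can therefore be kept in arrays of polynomial size, with constant access time and no initialization [1, Exercise 2.12]. This proves (b). □

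Theorems 4 and 5 give the following.

**Corollary 1.** *In $\mathbf R^3$, the efficient set can be constructed in $O(m\log K)$ time. For fixed $n\ge4$, it can be constructed in $O(m^{\lfloor n/2\rfloor})$ time in the model of Theorem 5(b). The latter bound is worst-case optimal among algorithms that list the vertices.*

The three-dimensional bound is optimal in both parameters. A *comparison-based* algorithm is one that inspects coordinates only by comparing them, and that reports each output coordinate as a copy of an input coordinate.

**Theorem 6.** *Fix $n\ge3$. Let $h\ge2$, $K=(2^n-1)h+1$ and $m\ge2K$. Every deterministic comparison-based algorithm that lists the vertices of $E(D)$ makes $\Omega(m\log K)$ comparisons on some instance with $m$ demand points and $K$ vertices.*

**Proof.** Take the $K$ integer points of $C_n$ as fixed demand points. Add the $m-K$ points

$$(\tau_i,\ \tau_i+\tfrac12,\dots,\tau_i+\tfrac12),\qquad \tau_i=a_i+\frac{i}{4m},\quad i=1,\dots,m-K,$$

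where $a_i\in\{0,\dots,h-1\}$. By Lemmas 8 and 1(iii), each of these $h^{m-K}$ instances has $E=C_n$. Its vertices are the $K$ fixed points.

Suppose that two of the instances give the same outcomes for all comparisons made. Then so does every instance on the segment between them. The output coordinates are integers, so they are copied from the fixed points, and the output is the same along the whole segment. By Lemma 7, every instance on the segment has $E=C_n$.

However, some $\tau_i$ passes through a number with fractional part $\frac34$. The corresponding demand point is then outside $C_n$, although it is efficient. This is a contradiction.

Hence these instances reach $h^{m-K}$ distinct leaves of the decision tree. One of them needs at least $(m-K)\log_3h=\Omega(m\log K)$ comparisons. □

We close with an example in $\mathbf R^3$. Let $D$ consist of the extreme points of the two boxes

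$$X=[0,3]^2\times[-1,0],\qquad Y=[1,2]^2\times[0,1],$$

together with any further points of $X\cup Y$. Lemma 1(iii) gives $X\cup Y\subset E$. A point with $x^3>0$ and $x^1<1$ is improved by a small move in direction $e_1-e_3$. By symmetry, and since $E$ lies in the bounding box of $D$, we get $E=X\cup Y$.

Here $K=16$, and the vertices and edges form two components, one for each box. At $v=(0,0,0)$, the flat $L=\{x^3=0\}$ has the slice $E(L,e_3)=[1,2]^2\times\{0\}$. The test line through its anchor leads from $X$ to a vertex of $Y$. Implementation (a) takes $O(m)$ time on this instance. If the further points have distinct coordinates, the frame of [15] has order $m^3$ segments.

## 5. Conclusions

Slices of the efficient set are connected, and every hole of a face contains one of them. This allows all vertices to be reached with a bounded number of range queries per vertex, and the corner graph then gives the faces. For fixed $n\ge3$ the resulting algorithm takes $O((m+K)\log^{n-2}K)$ time. In $\mathbf R^3$ it attains the optimal deterministic comparison bound $\Theta(m\log K)$, and for $n\ge4$ its table-based implementation is worst-case optimal. The constants grow at least exponentially with $n$. We have not determined whether the factor $\log^{n-2}K$ can be lowered for $n\ge4$ when $K$ is at most linear in $m$.
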